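# Counting Trees in a Graph Summary: How Many Supernodes Are Needed?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph summary groups the vertices into supernodes and keeps only the edge densities between them. We ask how many supernodes a summary needs in order to report the number of copies of a given tree $H$ with relative error $\varepsilon$. We find the answer for every tree, up to constant factors. On large graphs of edge density at least $\rho$ it is $\Theta(\varepsilon^{-r/2}\log(1/\rho))$, where $r$ is the *rank* of a small integer matrix that lists the branches of $H$. For example, $r=1$ for all stars and double stars, and $r=\lfloor \ell/2\rfloor$ for the path with $\ell$ edges. A summary of this size can be computed in near-linear time. In contrast, a summary of minimum reconstruction error can miss a constant fraction of the copies, however many supernodes it has.**

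## I. Introduction

In the model of LeFevre and Terzi [1], a large graph is replaced by a partition of its vertices together with the edge densities between the parts. A query is answered by averaging over all graphs that fit these data. Riondato, García-Soriano and Bonchi [2] showed how to compute such a summary with nearly minimum reconstruction error, and how to read subgraph counts from it. Their guarantee controls the error of adjacency and degree queries. It leaves open how large a summary must be for a subgraph count to be accurate.

We settle this question for trees. Tree counts include the moments of the degree sequence and the numbers of walks. They are also the sizes of acyclic joins, which database systems estimate from summaries of this kind [3], [4].

A summary counts trees exactly when its partition is equitable [5], and Deeds et al. [4] bound the error when it is nearly equitable. These results do not bound the number of supernodes. The general size bound comes from the weak regularity lemma [6] and the counting lemma [7], which give $2^{O(\varepsilon^{-2}\rho^{-2\ell})}$ supernodes for a pattern with $\ell$ edges. That argument goes through the cut norm, for which exponential size is unavoidable [8]. Doležal et al. [9] characterize the connected patterns whose density can never increase under summarization, but do not address the size of the error.

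We show that the right size is $\Theta(\varepsilon^{-r/2}\log(1/\rho))$, for a parameter $r=r(H)$ that we call the *branch rank*. The upper bound rests on an inequality that controls the undercount of any summary through just $r$ numbers per vertex. The lower bound applies to all summaries, including those designed for the single query $H$.

Our inequality uses the entropy method for homomorphism counts [10], [11]. The rounding step is of the kind used in channel quantization, where a similar power law appears [12]. The lower bound uses the Markov chain representation of tree counts found in [13].

## II. Problem definition

Let $G$ be an undirected graph on $V=[n]$ with $m$ edges and adjacency matrix $A$. We allow loops and weights in $[0,1]$. For a function on $V$, the symbol $\mathbb E$ denotes its average. The *edge density* of $G$ is the average entry of $A$.

A *kernel* is a bounded symmetric measurable function $W(x,y)$ on a probability space, such as $A$ on $V$. It acts on functions by $(Wf)(x)=\mathbb E_y W(x,y)f(y)$. The *density* of a graph $H$ in $W$ is

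$$t(H,W)=\mathbb E\prod_{uv\in E(H)}W(x_u,x_v),$$

where the points $x_v$ are independent.

A *summary* $\mathcal S$ is given by a partition of $V$ into *supernodes*. Let $P$ be the operator that averages a function over each supernode. We use the same letter for the partition. The lifted matrix of [2] is $PAP$, and we write

$$t(H,G)=t(H,A),\qquad t(H,\mathcal S)=t(H,PAP).$$

In Sect. VI we check that these agree, up to $O(1/n)$, with the normalized number of copies of $H$ and with its expectation over the graphs that fit $\mathcal S$.

Throughout, $H$ is a fixed tree with $\ell\ge2$ edges and $h=\ell+1$ vertices. Unless stated otherwise, the positive constants $c,C$ and all implied constants depend only on $H$.

*Problem 1 (Summary size for a tree query):* Find the least number $k_H(\varepsilon,\rho)$ such that every sufficiently large simple graph $G$ of edge density at least $\rho$ has a summary $\mathcal S$ with at most that many supernodes and

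$$|t(H,\mathcal S)-t(H,G)|\le\varepsilon\, t(H,G).$$

**The branch rank.** For adjacent vertices $v,u$ of $H$, the *branch at $v$ through $u$* is the component of $H-v$ that contains $u$, rooted at $u$. Its *type* $\beta(v,u)$ is its isomorphism class as a rooted tree. At each vertex, call one largest branch *heavy* and all the others *light*.

Let $M$ have a row for each vertex and a column for each type of light branch, with

$$M_{v\beta}=\text{the number of light branches of type }\beta\text{ at }v.$$

The *branch rank* is $r=r(H)=\operatorname{rank}M$.

Stars and double stars have $r=1$. The path with $\ell$ edges has $r=\lfloor\ell/2\rfloor$. For a complete binary tree, $r$ is the depth. Table I shows a tree whose branch rank is smaller than its number of light types.

| | single vertex | 2-vertex path | 3-vertex path | root with two leaves |
|---|---|---|---|---|
| $o$ | 0 | 0 | 1 | 1 |
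| $a_1$ | 0 | 1 | 0 | 0 |
| $a_2$ | 1 | 0 | 0 | 0 |
| $b$ | 2 | 0 | 0 | 0 |
| $o'$ | 3 | 0 | 0 | 0 |

TABLE I: *The nonzero rows of $M$ when $o$ is adjacent to the end $a_1$ of a path $a_1a_2a_3$, to a vertex $b$ with two leaves, and to a vertex $o'$ with three leaves. Here $r=3$.*

Fix a centroid $o$ of $H$, that is, a vertex whose branches all have at most $h/2$ vertices. Let $o'$ be the root of its heavy branch. At a vertex $v\ne o$, the branch containing $o$ has at least $h/2$ vertices, so it is the unique largest one.

Delete the edge $oo'$, root the two pieces at $o$ and $o'$, and let $T_v$ consist of $v$ and its descendants. The light branches at $v$ are then the trees $T_u$, for $u$ a child of $v$. There are $\ell-1$ light branches in all, and each has fewer than $h/2$ vertices.

A light branch at $v\neq o$ is strictly smaller than the heavy branch at $o$. So if there is a tie at $o$, some column of $M$ is supported on row $o$ alone, and $r$ does not depend on how the tie is broken.

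*Theorem 1:* For all $0<\varepsilon,\rho\le c$,

$$k_H(\varepsilon,\rho)=\Theta\big(\varepsilon^{-r/2}\log(1/\rho)\big).$$

The two bounds follow from Thm. 3 and Thm. 4 below.

**Known facts.** For a nonnegative kernel $W$ with degree function $d=W\mathbf 1$, Sidorenko [14], [15] proved that

$$(\mathbb E\,d)^\ell\le t(H,W)\le\mathbb E\,d^\ell. \tag{1}$$

We also use three standard properties of the cut norm $\|W\|_\square=\sup_{S,T}|\int_{S\times T}W|$, all found in [7].

- Averaging is a contraction: $\|PWP\|_\square\le\|W\|_\square$.
- For kernels with values in $[0,1]$, the counting lemma gives $|t(H,U)-t(H,W)|\le\ell\|U-W\|_\square$.
- Every $[0,1]$-valued kernel on the unit interval is, up to measure-preserving relabelings, the cut-norm limit of simple graphs $G_n$ with $n$ vertices.

## III. Tree counts with guarantees

Assume that $t=t(H,G)>0$. Draw a map $\phi:V(H)\to V$ with probability proportional to $\prod_{uv}A(\phi(u),\phi(v))$, and set

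$$\mu_v(x)=n\Pr[\phi(v)=x],\qquad \nu_\beta=\sum_v M_{v\beta}\,\mu_v .$$

For every vertex $x$ of $G$, the vector $\nu(x)=(\nu_\beta(x))_\beta$ lies in the row space of $M$, which has dimension $r$.

For $f\ge0$, define $\Delta_P(f)=\mathbb E[f\ln(f/Pf)]$. In weighted averages of logarithms, points of weight zero are omitted.

*Theorem 2:* Every summary $\mathcal S$, with partition $P$, satisfies

$$t(H,\mathcal S)\ \ge\ t(H,G)\,\exp\Big(-\sum_\beta\Delta_P(\nu_\beta)\Big).$$

The proof needs the following form of Gibbs' inequality.

*Lemma 1:* Let $\nu,f\ge0$, with $f>0$ wherever $\nu>0$. Then $\mathbb E[\nu\ln(Pf/f)]\ge-\Delta_P(\nu)$.

*Proof:* Since $\ln z\ge1-1/z$,

$$\mathbb E\Big[\nu\ln\frac{\nu\,Pf}{f\,P\nu}\Big]\ \ge\ \mathbb E\,\nu-\mathbb E\Big[\frac{f\,P\nu}{Pf}\,\mathbf 1_{Pf>0}\Big].$$

The function $P\nu/Pf$ is constant on supernodes. Hence the last average equals $\mathbb E[P\nu\,\mathbf 1_{Pf>0}]$, which is at most $\mathbb E\,\nu$. ∎

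*Proof of Thm. 2:* Let $B=PAP$. Define the rooted densities of $T_v$ in $A$ and in $B$ by

$$g_v=\prod_{u\text{ child of }v}Ag_u,\qquad \hat g_v=\prod_{u\text{ child of }v}B\hat g_u .$$

Each $\hat g_u$ is constant on supernodes. Thus $B\hat g_u=Pf_u$, where $f_u=A\hat g_u$. The function $f_u$ depends only on the type $\beta$ of $T_u$, and we also call it $f_\beta$. Since $B$ is positive wherever $A$ is, all the logarithms below are finite.

Put $R_v=\mathbb E[\mu_v\ln(\hat g_v/g_v)]$, and let $u$ be a child of $v$. Given $\phi(v)=x$, the point $\phi(u)$ has density $A(x,y)g_u(y)/(Ag_u)(x)$. Jensen's inequality gives

$$\ln\frac{f_u(x)}{(Ag_u)(x)}\ \ge\ \mathbb E\Big[\ln\frac{\hat g_u}{g_u}(\phi(u))\ \Big|\ \phi(v)=x\Big].$$

Add $\ln(Pf_u/f_u)(x)$ to both sides and average with weight $\mu_v$. This yields

$$\mathbb E\Big[\mu_v\ln\frac{B\hat g_u}{Ag_u}\Big]\ \ge\ R_u+\mathbb E\Big[\mu_v\ln\frac{Pf_u}{f_u}\Big].$$

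Sum over all parent–child pairs. The left sides add up to $\sum_vR_v$, and every vertex other than $o,o'$ occurs once as a child. We group the last terms by type and then apply Lemma 1:

$$R_o+R_{o'}\ \ge\ \sum_\beta\mathbb E\Big[\nu_\beta\ln\frac{Pf_\beta}{f_\beta}\Big]\ \ge\ -\sum_\beta\Delta_P(\nu_\beta).$$

Finally, $\hat g_o$ and $\hat g_{o'}$ are constant on supernodes, so

$$t(H,\mathcal S)=\mathbb E[\hat g_o\,B\hat g_{o'}]=\mathbb E[\hat g_o\,A\hat g_{o'}].$$

The pair $(\phi(o),\phi(o'))$ has density $g_o(x)A(x,y)g_{o'}(y)/t$. One more use of Jensen's inequality gives $\ln(t(H,\mathcal S)/t)\ge R_o+R_{o'}$. ∎

## IV. An efficient algorithm for tree queries

By Thm. 2, grouping vertices with similar vectors $\nu(x)$ prevents a large undercount. The resulting summary may still overcount. By (1), the summary with one supernode never does, so we can correct an overcount by moving gradually towards that summary. Algorithm 1 carries out both steps.

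*Theorem 3:* Let $G$ have edge density $\rho>0$, and let $0<\varepsilon<1$. Algorithm 1 uses $O((m+n)\log n)$ arithmetic operations and has the following guarantees.

(a) The partition $P_0$ has $O(\varepsilon^{-r/2}\log(2\min\{n,1/\rho\}))$ supernodes. Its summary, and the summary of every refinement of it, satisfies $t(H,\mathcal S)\ge(1-\varepsilon)t(H,G)$.

(b) The output has at most one more supernode. If $n\ge6\ell/(\varepsilon\rho^\ell)$, it satisfies

$$(1-\varepsilon)\,t(H,G)\le t(H,\mathcal S)\le t(H,G).$$

*Proof:* (a) Fix a type $\beta$ and a supernode of $P_0$ or of a refinement $P$. On this supernode $s$ is constant, and $j\tau\le\sqrt{\nu_\beta}<(j+1)\tau$ for some integer $j\ge0$, where $\tau=\delta\sqrt s$.

Let $\bar\nu$ be the mean of $\nu_\beta$ on the supernode. If $\bar\nu=0$ there is nothing to bound. Otherwise, since $\ln z\le z-1$, the mean of $\nu_\beta\ln(\nu_\beta/\bar\nu)$ is at most $\operatorname{Var}(\nu_\beta)/\bar\nu$. For $j=0$ this is at most $\tau^2$. For $j\ge1$ it is at most $(2j+1)^2\tau^4/(4j^2\tau^2)\le3\tau^2$. Hence

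$$\Delta_P(\nu_\beta)\le3\delta^2\,\mathbb E\,s.$$

We have $\mathbb E\,s\le1+2\sum_\beta\mathbb E\,\nu_\beta\le2\ell$, and there are fewer than $\ell$ light types. So $\sum_\beta\Delta_P(\nu_\beta)\le6\ell^2\delta^2=\varepsilon$, and Thm. 2 gives the error bound.

Next we count the supernodes. We have $\mu_v\le\min\{n,1/t\}$, and $t\ge\rho^\ell$ by (1). Thus $s$ takes $O(\log(2\min\{n,1/\rho\}))$ values. For fixed $s$, the label of $x$ is determined by which of the inequalities

$$\nu_\beta(x)\ge j^2\delta^2s,\qquad 1\le j\le1/\delta,$$

hold. These are at most $\ell/\delta$ linear inequalities on a space of dimension $r$, so they have $O(\delta^{-r})$ possible truth patterns.

(b) If $t_0\le t$, the claim follows from (a). Otherwise $t_0>t\ge\rho^\ell=t_n$, so binary search finds an index $j$ with $t_{j-1}>t\ge t_j$.

The partitions $P_{j-1}$ and $P_j$ differ by moving one vertex. For $f:V\to[0,1]$, this gives $\sum_x|P_jf(x)-P_{j-1}f(x)|\le3$. Indeed, the moved vertex, the rest of its old supernode and the rest of its new supernode each contribute at most 1.

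Applying this to rows and then to columns, the two lifted matrices differ by at most $6/n$ in average absolute value. Therefore $t-t_j\le t_{j-1}-t_j\le6\ell/n\le\varepsilon t$.

For the running time, $t\mu_v$ is the product of the vectors $Ag$ over all branches at $v$, where $g$ is the rooted density of the branch. All these vectors take $O(1)$ multiplications by $A$. Each $t_j$ is computed in the same way with $O(m+n)$ operations, and the labels are grouped by sorting. ∎

---

**Algorithm 1:** Summarization for the tree query $H$

**Input:** a graph $G$ on $[n]$ and $\varepsilon\in(0,1)$
**Output:** a summary of $G$

// *Group vertices with similar vectors $\nu(x)$*

1. Compute $t=t(H,G)$ and the functions $\nu_\beta$. Set $\delta\leftarrow\sqrt{\varepsilon/6}\,/\ell$.
2. For each $x$, let $s(x)$ be the least of $1,2,4,\dots$ that is at least $\max_\beta\nu_\beta(x)$.
3. Label $x$ by $s(x)$ and the integers $\lfloor\delta^{-1}\sqrt{\nu_\beta(x)/s(x)}\rfloor$. Let $P_0$ group the vertices by label.

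// *Correct an overcount*

4. Let $P_j$ denote $P_0$ with the vertices $1,\dots,j$ moved into one new supernode, and let $t_j$ denote $t(H,P_jAP_j)$.
5. If $t_0\le t$, set $j\leftarrow0$. Otherwise find $j$ with $t_{j-1}>t\ge t_j$ by binary search.
6. **Return** $P_j$ and its nonzero densities.

---

## V. A matching lower bound

*Theorem 4:* Let $0<\rho\le c$ and $k\ge1$. For all sufficiently large $n$ there is a simple graph $G$ with $n$ vertices and edge density at least $\rho$ such that every summary with at most $k$ supernodes satisfies

$$t(H,\mathcal S)\le\Big(1-c\Big(1+\frac{k}{\log(1/\rho)}\Big)^{-2/r}\Big)\,t(H,G).$$

The difficulty is cancellation: a summary could offset an undercount in one place by an overcount in another. We construct a kernel in which this cannot happen. It is a small perturbation of a disjoint union of cliques, repeated at about $\log(1/\rho)$ scales. The proof takes three lemmas.

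**Directions in which averaging loses copies.** Let $\mathcal B$ be the set of types of all branches of $H$, heavy or light. Given positive numbers $a_v$, define a quadratic form on $\mathbb R^{\mathcal B}$ by

$$Q(z)=\sum_v a_v\sum_{\{u,u'\}}z_{\beta(v,u)}\,z_{\beta(v,u')},$$

where the inner sum runs over pairs of distinct neighbors of $v$.

*Lemma 2:* $Q$ is positive definite on a subspace of dimension $r$.

*Proof:* Let $\alpha(v)$ be the type of the heavy branch at $v$. We first show that if $\alpha(v)=\alpha(w)$ and this type has at least $h/2$ vertices, then rows $v$ and $w$ of $M$ are equal. It suffices to show that $T_v\cong T_w$. Both trees have the same number $b\le h/2$ of vertices.

If $b=h/2$ and $v\ne w$, then $v$ and $w$ are the ends of the unique edge that bisects $H$. So $T_v$ has type $\alpha(w)$ and $T_w$ has type $\alpha(v)$, and these are equal.

Suppose that $b<h/2$. Any two branches of $H$ are nested, are disjoint, or cover $H$. Hence the branches with $b$ vertices are pairwise disjoint. One of them is $T_v$. The others are exactly the $b$-vertex subtrees of the heavy branch at $v$ that consist of a vertex and all its descendants in that branch. So $\alpha(v)$ determines the multiset of their types. Removing this multiset from the multiset of types of all $b$-vertex branches of $H$ leaves the type of $T_v$. Thus $T_v\cong T_w$.

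We now distinguish two cases.

*Case 1: $\alpha(o)$ is not a light type.* Then no heavy type is light. Vertices with the same heavy type have the same row, because only $o$ can have a heavy branch with fewer than $h/2$ vertices.

Let the light coordinates of $z$ form a vector $x$ in the row space of $M$, and set $z_{\alpha(v)}=\lambda(Mx)_v$. This is well defined, and

$$Q(z)=\lambda\sum_va_v(Mx)_v^2+Q_0(x),$$

where $Q_0$ does not depend on $\lambda$. For large $\lambda$ this is positive definite in $x$.

*Case 2: $\alpha(o)$ is a light type.* This type is larger than all light branches at other vertices, and smaller than their heavy branches. So it occurs only at $o$, with some multiplicity $j\ge2$. Deleting its column and row $o$ from $M$ leaves a matrix $M'$ of rank $r-1$.

Let $z_{\alpha(o)}=y$ be free. Let the other light coordinates form a vector $x$ in the row space of $M'$, and set $z_{\alpha(v)}=\lambda(M'x)_v$ for $v\ne o$. Then

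$$Q(z)=\lambda\sum_{v\ne o}a_v(M'x)_v^2+a_o\binom j2y^2+y\,Q_1(x)+Q_0(x),$$

where $Q_1$ is linear, $Q_0$ is quadratic, and neither depends on $\lambda$. For large $\lambda$ this is positive definite in $(x,y)$. ∎

**One scale.** Let $N=1+h|\mathcal B|$. Give $\Omega=\{0,\dots,N-1\}\times[-1,1]^r$ the uniform probability measure. The points $(i,\theta)$ with a fixed $i$ form *class $i$*. Let $D$ be the kernel that equals $N2^i$ within class $i$ and $0$ between classes. In $D$, the points of class $i$ have degree $2^i$.

*Lemma 3:* For every $\gamma>0$ there are a positive kernel $X$ with $\|X-D\|_\infty\le\gamma$ and a number $c_\gamma>0$ with the following property. If a finite partition $P$ refines the classes and splits class $0$ into $k$ parts, then

$$t(H,PXP)\le(1-c_\gamma k^{-2/r})\,t(H,X).$$

*Proof:* Regard a symmetric $N\times N$ matrix $Z$ as a kernel that depends only on the classes. Let $g_\beta(i)$ be the density in $Z$ of the rooted tree $\beta$, with its root fixed in class $i$. We claim that for generic $Z$, the matrix

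$$\big(g_\beta(i)\big)_{\beta\in\mathcal B,\ 1\le i<N} \tag{2}$$

has full row rank. Its minors are polynomials in $Z$, so one example suffices.

Split $\{1,\dots,N-1\}$ into $|\mathcal B|$ groups of size $h$, and take $Z$ block diagonal with blocks $Z_1,\dots,Z_{|\mathcal B|}$ on these groups. At the first index of group $j$, the value of $g_\beta$ is $p_\beta(Z_j)$, for a polynomial $p_\beta$ that does not depend on $j$.

An injective placement of $\beta$ in the group gives a monomial of $p_\beta$. The variables of that monomial spell out the rooted tree $\beta$, so it occurs in no other $p_{\beta'}$. The polynomials $p_\beta$ are therefore linearly independent. Hence the blocks can be chosen so that $(p_\beta(Z_j))_{\beta,j}$ is nonsingular, which proves the claim.

Fix $Z$ with positive entries, within $\gamma/2$ of $D$, such that (2) has full row rank. For vectors $\xi_1,\dots,\xi_{N-1}\in\mathbb R^r$, let $U$ be the kernel that equals $\langle\xi_i,\theta\rangle$ between $(0,\theta)$ and class $i\ge1$, and is zero elsewhere. Put

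$$a_v=\prod_{u\sim v}(Zg_{\beta(v,u)})(0),\qquad z_\beta(\theta)=\frac{\sum_{i\ge1}\langle\xi_i,\theta\rangle\,g_\beta(i)}{N\,(Zg_\beta)(0)}.$$

By the rank condition, the $\xi_i$ can be chosen to make $\theta\mapsto z(\theta)$ any given linear map. By Lemma 2, we can choose them so that $Q(z(\theta))$ is positive definite in $\theta$. Let $X=Z+\eta U$, for a small $\eta>0$ to be fixed.

Let $\theta$ be uniform in the cube, and let $\hat\theta$ be its mean over the part containing $(0,\theta)$. Both have mean zero. The kernel $PXP$ is obtained from $X$ by replacing $\theta$ with $\hat\theta$. Write $\mathcal E=\mathbb E\|\theta-\hat\theta\|^2$.

Expand $t(H,X)$ in powers of $\eta$. The constant term does not involve $\theta$, and the linear term vanishes. In the quadratic term, two edges of $H$ carry $U$. They contribute only if they share a vertex placed in class $0$, since otherwise they involve independent vectors of mean zero. So the coefficient of $\eta^2$ is $\mathbb E\,Q(z(\theta))/N$.

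The same holds for $t(H,PXP)$, with $\hat\theta$ in place of $\theta$. By orthogonality, the two coefficients of $\eta^2$ differ by

$$\mathbb E\,Q(z(\theta-\hat\theta))/N\ \ge\ c'\mathcal E.$$

The higher coefficients are fixed polynomials in the moments of $\theta$ or $\hat\theta$. For a monomial $f$, Taylor expansion at $\hat\theta$ gives $|\mathbb Ef(\theta)-\mathbb Ef(\hat\theta)|=O(\mathcal E)$, because the linear term has mean zero. Hence, for $\eta\le1$,

$$t(H,X)-t(H,PXP)\ge(c'\eta^2-C'\eta^3)\,\mathcal E,$$

with $c',C'>0$ independent of $P$ and $\eta$. Fix $\eta\le c'/(2C')$ small enough that $X>0$ and $\|\eta U\|_\infty\le\gamma/2$.

Finally, $\hat\theta$ takes at most $k$ values. The cubes of half-side $(2k)^{-1/r}$ around these values cover at most half of $[-1,1]^r$. Thus $\mathcal E\ge\frac12(2k)^{-2/r}$. ∎

**Many scales.** Take $L$ disjoint copies $\Omega_0,\dots,\Omega_{L-1}$ of $\Omega$, called *blocks*. Give $\Omega_j$ total measure $w_j=w\,2^{-jN\ell}$, where $w\in[1/2,1]$ makes the sum 1. For a kernel $X$ on $\Omega$, let $X^*$ equal $2^{jN}X/w_j$ within $\Omega_j$ and $0$ between blocks. Each block contributes the same amount to $t(H,X^*)$, namely

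$$w_j2^{jN\ell}\,t(H,X)=w\,t(H,X).$$

There are now $NL$ classes. In $D^*$, class $i$ of block $j$ has degree $2^{jN+i}$, so each of the degrees $1,2,4,\dots,2^{NL-1}$ belongs to exactly one class. The next lemma says that mixing classes in a supernode does not help.

*Lemma 4:* There is $\gamma>0$, depending only on $H$, with the following property. For every $L$ and every partition $P$ into $k$ parts, there is a finite partition $P'$ that refines the classes, has at most $k+L$ parts in total in the classes numbered $0$, and satisfies

$$t(H,PX^*P)\le t(H,P'X^*P')\quad\text{whenever }\|X-D\|_\infty\le\gamma .$$

*Proof:* We ignore null sets and write $|S|$ for the measure of $S$. Let $d=D^*\mathbf 1$ and $\bar d=Pd$. The *home* of a part $S$ is a class whose degree is nearest to $\bar d(S)$ on a logarithmic scale. A point is *stray* if it lies outside the home of its part. At a non-stray point, $d/\bar d\in[2^{-1/2},2^{1/2}]$. At a stray point, $d/\bar d$ lies outside the interior of this interval.

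Form $P'$ by removing the stray points from their parts and collecting the stray points of each class into one new part. This partition refines the classes and satisfies the bound on the number of parts. Define

$$\Lambda=\mathbb E\big[\mathbf 1_{\rm stray}(d+\bar d)^\ell\big],\qquad F(X)=t(H,P'X^*P')-t(H,PX^*P).$$

We will show, with constants independent of $L$ and $P$, that

$$F(D)\ge c\Lambda,\qquad |F(X)|\le C\Lambda\ \text{ whenever }\|X\|_\infty\le1. \tag{3}$$

This suffices. The function $F$ is homogeneous of degree $\ell$. So for $\|U\|_\infty\le1$, the polynomial $y\mapsto F(D+yU)$ has degree at most $\ell$ and is $O(\Lambda)$ on $[-1,1]$. Its coefficients are then $O(\Lambda)$. Its constant term is at least $c\Lambda$, so it is nonnegative for $|y|\le\gamma$ if $\gamma$ is small enough.

*The first bound in (3).* We have $P'D^*P'=D^*$ and $t(H,D^*)=\mathbb E\,d^\ell$. The kernel $PD^*P$ has degree function $\bar d$. By (1),

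$$F(D)\ge\mathbb E\,d^\ell-\mathbb E\,\bar d^\ell=\mathbb E\big[d^\ell-\bar d^\ell-\ell\bar d^{\ell-1}(d-\bar d)\big].$$

The integrand is nonnegative. At stray points it is at least $c(d+\bar d)^\ell$, by strict convexity, homogeneity and compactness.

*The second bound in (3).* A *configuration* for $P$ assigns a point $x_{v,e}$ to every vertex $v$ of $H$ and every edge $e$ at $v$, so that the points at $v$ lie in a common part $S_v$. Then $t(H,PX^*P)$ is the integral over configurations of the weight

$$\prod_v|S_v|^{1-\deg v}\prod_{e=uv}X^*(x_{u,e},x_{v,e}). \tag{4}$$

Call a configuration *dirty* if it contains a stray point, and *clean* otherwise.

Let $K=J^*$, where $J$ is the all-ones kernel on $\Omega$, so that $|X^*|\le K$. Its degree function $\kappa$ equals $2^{jN}$ on block $j$, and $\kappa\le d\le2^N\kappa$. Consider the measure $\pi$ on configurations with density

$$\prod_v\Big(\int_{S_v}\kappa\Big)^{1-\deg v}\prod_{e=uv}K(x_{u,e},x_{v,e}).$$

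Integrating from the leaves inwards shows that each point $x_{v,e}$ has marginal density $\kappa$ under $\pi$. Since $\sum_v(\deg v-1)=\ell-1$, the absolute value of (4) is at most the density of $\pi$ times $\max_v\bar d(S_v)^{\ell-1}$.

Take a dirty configuration of nonzero weight, and let $v_0$ attain this maximum. Follow a path in $H$ from $v_0$ to a stray point, listing the points

$$x_{v_0,e_1},\ x_{v_1,e_1},\ x_{v_1,e_2},\ x_{v_2,e_2},\ \dots$$

Let $x$ be the first stray point in the list. Two points on the same edge lie in the same block, and so do two non-stray points in the same part. Hence all points before $x$ lie in the block containing the home of $S_{v_0}$. There are three possibilities.

- If $x$ is first in the list, then $\bar d(x)=\bar d(S_{v_0})$.
- If $x$ shares an edge with its predecessor, then $x$ lies in that block, so $d(x)\ge c\,\bar d(S_{v_0})$.
- If $x$ shares a vertex of $H$ with its predecessor, then the home of its part lies in that block, so $\bar d(x)\ge c\,\bar d(S_{v_0})$.

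In each case $\max_v\bar d(S_v)\le C(d+\bar d)(x)$. Summing over the $2\ell$ possible positions of $x$, the dirty configurations for $P$ have total absolute weight at most

$$C\,\mathbb E\big[\kappa\,\mathbf 1_{\rm stray}(d+\bar d)^{\ell-1}\big]\le C\Lambda .$$

For $P'$, every configuration of nonzero weight lies within one block, where $\kappa$ is constant. So under the weights (4) for $P'$, with $K$ in place of $X^*$, each point has marginal density $\kappa^\ell$. The dirty configurations for $P'$ therefore contribute at most $2\ell\,\mathbb E[\mathbf 1_{\rm stray}\kappa^\ell]\le2\ell\Lambda$ in absolute value.

The clean configurations are the same for $P$ and $P'$. Let $\sigma=P\mathbf 1_{\rm stray}$. The weight of a clean configuration for $P$ is its weight for $P'$ multiplied by $\prod_v(1-\sigma(S_v))^{\deg v-1}$. This factor differs from 1 by at most $\sum_v(\deg v-1)\sigma(S_v)$. So the two clean totals differ by at most

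$$(\ell-1)\,\mathbb E\big[\mathbf 1_{\text{non-stray}}\,\sigma\kappa^\ell\big]\le C\,\mathbb E[\sigma\bar d^\ell]=C\,\mathbb E[\mathbf 1_{\rm stray}\bar d^\ell]\le C\Lambda .$$

This proves (3). ∎

*Proof of Thm. 4:* Take $\gamma$ from Lemma 4 and then $X$ from Lemma 3. Both depend only on $H$. Let $P$ have at most $k$ parts, and let $k_j\ge1$ be the number of parts of $P'$ in class $0$ of block $j$. Then $\sum_jk_j\le k+L$. Apply Lemma 4, then Lemma 3 in each block, and then convexity:

$$\frac{t(H,PX^*P)}{t(H,X^*)}\le\frac1L\sum_j\big(1-c\,k_j^{-2/r}\big)\le1-c\,(1+k/L)^{-2/r}. \tag{5}$$

The ratio is unchanged if we replace $X^*$ by $W=X^*/\|X^*\|_\infty$, which takes values in $[0,1]$. The average of $X^*$ is at least $c$, and $\|X^*\|_\infty\le C2^{LN(\ell+1)}$. So $W$ has edge density at least $2^{-CL}$. For small $\rho$, we can choose $L=\Theta(\log(1/\rho))$ so that this density is at least $2\rho$.

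Identify the underlying space with $[0,1]$, and take simple graphs $G_n$ converging to $W$. Every partition of the vertices of $G_n$ gives a measurable partition for $W$ with the same number of parts. By the cut-norm facts of Sect. II, the two densities in (5) differ by $o(1)$ from those of the summary and of $G_n$, uniformly over partitions. Halving $c$ absorbs this difference for large $n$. ∎

*Proof of Thm. 1:* The upper bound is Thm. 3(b). By Thm. 4, relative error $\varepsilon$ requires $1+k/\log(1/\rho)\ge(c/\varepsilon)^{r/2}$. For $\varepsilon\le c/4$, this gives $k\ge\frac12(c/\varepsilon)^{r/2}\log(1/\rho)$. ∎

## VI. Query answering

**Possible worlds.** Let $G$ be simple. In the semantics of [1], [2], one draws a uniformly random simple graph $G'$ that has as many edges as $G$ inside each supernode and between each pair of supernodes. The answer to a counting query is the expected count in $G'$. Let $\operatorname{inj}(H,G)$ be the number of labeled copies of $H$ in $G$.

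*Lemma 5:* Uniformly over graphs and summaries,

$$n^{-h}\operatorname{inj}(H,G)=t(H,G)+O(1/n),\qquad n^{-h}\,\mathbb E\operatorname{inj}(H,G')=t(H,\mathcal S)+O(1/n).$$

*Proof:* A uniformly random map $V(H)\to V$ is injective with probability $1-O(1/n)$. This gives the first equation.

Fix an injective map. Suppose that the superedge between supernodes $V_i$ and $V_j$, possibly with $i=j$, has $a$ edges among $b$ vertex pairs and receives $s$ edges of $H$. The probability that all $s$ are present in $G'$ is within $\binom s2/b$ of $(a/b)^s$, by coupling sampling with and without replacement. Different superedges are independent.

Of any two edges of $H$, the second has an endpoint outside the first. Given that a uniformly random map sends the first to this superedge, it sends the second there with probability at most $|V_i\cup V_j|/n\le2b/n$. So the errors above average to $O(1/n)$.

Finally, $a/b$ equals the entry of $PAP$ when $i\ne j$, and is within $1/|V_i|$ of it when $i=j$. For each edge of $H$, this error averages to at most $\sum_i(|V_i|/n)^2/|V_i|=1/n$. ∎

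Since $t(H,G)\ge\rho^\ell$, these errors are negligible for large $n$.

*Corollary 1:* Thm. 1 also holds when the summary answers with the expected number of copies of $H$ over the possible worlds.

**Comparison with reconstruction error.** The $\ell_2$-reconstruction error of [2] is, up to normalization, $\|A-PAP\|_2$, where $\|\cdot\|_2$ denotes the root mean square. Minimizing it does not make the error of tree counts tend to zero.

*Theorem 5:* For every $\alpha\ge1$ there is $c_\alpha>0$ with the following property. Let $k$ be a sufficiently large power of two, and let $n$ be a multiple of $2k$. There is a weighted graph $G$ with $n$ vertices and edge density at least $1/2$ in which every summary with $k$ supernodes whose $\ell_2$-reconstruction error is within a factor $\alpha$ of the optimum satisfies

$$t(H,\mathcal S)\le(1-c_\alpha)\,t(H,G).$$

*Proof:* Split $V$ into $k$ equal groups, with averaging operator $\Pi$. Let $f=\pm1$ take each sign on half of every group. Let $R$ be the $k\times k$ Sylvester–Hadamard matrix, lifted to $V$. As operators, $R^2=\Pi/k$, so $\|R\|_\square\le k^{-1/2}$. For a small $b\le1/8$, put

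$$A(x,y)=\tfrac12+\tfrac14R(x,y)+b\,(f(x)+f(y)).$$

The partition $\Pi$ has error $\sqrt2\,b$. If $P$ is within a factor $\alpha$ of the optimum, the triangle inequality gives $\|R-PRP\|_2\le4\sqrt2(\alpha+1)b$. Hence

$$1-\operatorname{tr}(P\Pi)/k=\|R-PR\|_2^2\le\|R-PRP\|_2^2\le32(\alpha+1)^2b^2. \tag{6}$$

For a supernode $S$, let $y_i$ be the fraction of group $i$ that it contains. Put $m_S=\sum_iy_i$ and $q_S=\sum_iy_i^2/m_S$. Then

$$q_S\le\min\{1,m_S\},\qquad \sum_Sm_S=k,\qquad \sum_Sq_S=\operatorname{tr}(P\Pi).$$

The mean $f_S$ of $f$ on $S$ satisfies $|f_S|\le\sum_i\min\{y_i,1-y_i\}/m_S\le2(1-q_S)$. Also $\sum_S(m_S-1)_+=\sum_S(1-m_S)_+\le\sum_S(1-q_S)$. It follows that

$$k\|Pf\|_2^2=\sum_Sm_Sf_S^2\le\sum_S\big(|f_S|+(m_S-1)_+\big)\le3\big(k-\operatorname{tr}(P\Pi)\big).$$

By (6), $\|Pf\|_2^2\le1/2$ when $b$ is small.

By the counting lemma, dropping $R$ changes each of $t(H,A)$ and $t(H,PAP)$ by $O(k^{-1/2})$. Expand what remains in powers of $b$. Since $\mathbb Ef=0$, the linear terms vanish, and only pairs of adjacent edges contribute to the quadratic terms. If $H$ has $a\ge1$ such pairs, then

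$$t(H,G)-t(H,\mathcal S)=2^{2-\ell}a\,b^2\big(1-\|Pf\|_2^2\big)+O(b^3)+O(k^{-1/2}).$$

Fix $b$ small in terms of $H$ and $\alpha$, and take $k$ large. ∎

## VII. Conclusions

A summary needs $\Theta(\varepsilon^{-r/2}\log(1/\rho))$ supernodes to count a tree of branch rank $r$, and a summary of this size can be found in near-linear time. The guarantee against undercounting holds for every graph with $O(\varepsilon^{-r/2}\log n)$ supernodes. It survives refinement, so it can be added to any other summary by intersecting the two partitions.

Our correction for overcounting assumes that $n\rho^\ell$ is at least of order $1/\varepsilon$. We do not know whether the same size gives two-sided accuracy on sparser graphs. The exact exponent for answering several tree queries from one summary also remains open.
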